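# Limits to Measuring Heterogeneous Treatment Effects among Compliers

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance of the conditional average treatment effect can be estimated at the parametric rate when treatment is unconfounded and the nuisance functions are learned fast enough. We show that this fails for its counterpart among compliers with a binary instrument, although the influence function stays bounded. For bounded outcomes, a known instrument propensity and $k$ covariate strata, we find the minimax error up to constants, jointly in the sample size $n$, in $k$, and in lower bounds on overall and stratum-level compliance. With a fixed bound on overall compliance and none within strata, the error is of order $\min\{1,\sqrt{k/(n\log^3k)}+k/(n\log k)\}$. Without always-takers it falls to $k^{1/4}/\sqrt n$ for $k\le n^{2/3}$. With many equally likely strata of expected size at least $\log(ek)$, the parametric rate is attainable exactly when the first-stage strength guaranteed in each stratum is at least of order $\log k$. With continuous covariates and compliance that may vanish locally, no finite Hölder smoothness of the nuisance regressions restores the parametric rate.

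## 1 Introduction

A researcher who suspects that a treatment effect varies with covariates usually wants to know by how much. Yu (2024) studies three summaries of this variation: the projection of the conditional average treatment effect (CATE) on covariates, the variance of the CATE, and the difference between the variances of the potential outcomes. Under unconfoundedness and rate conditions on the nuisance estimators, each has a $\sqrt n$-consistent estimator built from its influence function. The projection is then extended to the conditional local average treatment effect (CLATE) identified by a binary instrument.

We ask how far that extension can go. The variance difference extends directly, because complier moments are ratios of intention-to-treat effects (Abadie, 2002). The remaining parameter, the variance of the CLATE among compliers, is the only one of the three that vanishes exactly when the conditional effect is constant. Its influence function contains no inverse of the local compliance rate, which suggests that a strong overall first stage should suffice. We prove that it does not, and we find the best attainable error.

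Table 1 shows the leading case. Our theorems also cover larger $k$, a vanishing complier share and any lower bound on stratum-level compliance. They show that always-takers make the problem polynomially harder. They also give a threshold for parametric accuracy. With equal strata, the bias of the influence-function approach requires a first-stage strength of order $k$ per stratum. This can be lowered to order $\log k$, and no further.

**Table 1.** Orders of error for $2\le k\le n^{2/3}$ and $L=\log(ek)$. Outcomes are bounded, the instrument propensity is known, and compliance is bounded below only on average.

| Setting | Order |
|---|---|
| Minimax error, full compliance | $n^{-1/2}+k/(nL)$ |
| Minimax error, no always-takers | $k^{1/4}/\sqrt n$ |
| Minimax error, two-sided noncompliance | $\sqrt{k/(nL^3)}$ |
| Worst-case bias of the cross-fitted estimating equation, either form of noncompliance | at least $\sqrt{k/n}$ |

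Inference on the CATE variance under unconfoundedness is studied by Levy et al. (2021), Sanchez-Becerra (2023) and Yu (2024, 2026). Ding et al. (2019) decompose effect variation under noncompliance using a linear model of fixed dimension. Zeng et al. (2024) give minimax lower bounds for the average effect with many strata. We know of no earlier minimax result for the CLATE variance.

Our proofs use polynomial approximation and moment matching, as developed by Lepski et al. (1999), Cai and Low (2011), Jiao et al. (2015) and Wu and Yang (2016, 2019). The term $k/(n\log k)$ is familiar from that literature. The new terms are those caused by noncompliance. For comparison, the $L_1$ distance between discrete distributions has error $\sqrt{k/(n\log k)}$ when $\log n\asymp\log k$ (Jiao et al., 2018). Here the effective sample size is $n\log^3k$, because monotonicity places the singularity at the edge of the parameter space while noncompliers keep the noise there from vanishing.

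Section 2 defines the parameter and the risk. Section 3 presents the influence function, the estimators and the matching lower bounds. Section 4 concludes, and Appendix A contains the proofs.

## 2 Identification of the CLATE Variance and Minimax Risk

We observe $n\ge2$ independent copies of $O=(Y,D,Z,X)$, with binary instrument $Z$, binary treatment $D=D(Z)$ and outcome $Y=Y(D)$.

**Assumption 1 (Valid Instrument).** *$Z\perp(Y(0),Y(1),D(0),D(1))\mid X$ and $D(1)\ge D(0)$.*

**Assumption 2 (Known Design and Bounded Outcomes).** *The function $q(x)=P(Z=1\mid X=x)$ is known and takes values in $[\xi,1-\xi]$ for some $\xi>0$. Both potential outcomes lie in $[0,1]$.*

Knowledge of $q$ is needed for our estimators. The lower bounds remain valid without it.

A complier has $D(1)>D(0)$. Let $\gamma(x)$ be the probability of being a complier given $X=x$. Let $\tau(x)$ be the mean of $Y(1)-Y(0)$ among compliers with $X=x$, set to zero if $\gamma(x)=0$, and put $\alpha=\gamma\tau$.

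**Definition 1 (CLATE Variance).** *The CLATE variance is $\theta=\operatorname{Var}(\tau(X)\mid D(1)>D(0))$.*

Under full compliance this is the CATE variance. For $R\in\{Y,D\}$, write $r(z,x)=\mathbb E[R\mid Z=z,X=x]$ and define the pseudo-outcome
$$\psi^R=\frac{Z\{R-r(1,X)\}}{q(X)}-\frac{(1-Z)\{R-r(0,X)\}}{1-q(X)}+r(1,X)-r(0,X).$$

**Proposition 1 (Identification).** *Under Assumptions 1 and 2, $\mathbb E[\psi^Y\mid X]=\alpha(X)$, $\mathbb E[\psi^D\mid X]=\gamma(X)$ and $|\alpha|\le\gamma$. If compliers have positive probability then, with $0/0=0$,*
$$\theta=\frac FG-\frac{A^2}{G^2},\qquad F=\mathbb E\frac{\alpha(X)^2}{\gamma(X)},\quad A=\mathbb E\alpha(X),\quad G=\mathbb E\gamma(X).\tag{1}$$

For $k\ge2$, let $\mathcal P_2(k,\varepsilon,\pi)$ contain the laws satisfying Assumptions 1 and 2 with
$$X\in\{1,\dots,k\},\qquad\gamma(X)\ge\varepsilon\ \text{ a.s.},\qquad G\ge\pi.$$
The stratum probabilities are unknown and unrestricted. Let $\mathcal P_1(k,\varepsilon,\pi)$ be the subclass with one-sided noncompliance, $D(0)=0$. Throughout, either $0\le\varepsilon\le\pi\le1/2$ with $\pi>0$, or $\varepsilon=\pi=1$, which is full compliance.

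The minimax risk over a class $\mathcal P$ is
$$\mathcal R_n(\mathcal P)=\inf_{\hat\theta}\sup_{P\in\mathcal P}\{\mathbb E_P(\hat\theta-\theta)^2\}^{1/2},$$
where estimators may be randomized. We write $L=\log(ek)$. Unless stated otherwise, positive constants $c,C$ and those implicit in $\asymp$ depend only on $\xi$.

## 3 Minimax Rates for the CLATE Variance

### 3.1 The Estimating Equation Approach

The quantities $A$ and $G$ are simple means, so the difficulty lies in $F$. The estimating equation method fits a function $\hat\tau$ with values in $[-1,1]$ on training data, and averages $2\hat\tau\hat\psi^Y-\hat\tau^2\hat\psi^D$ over held-out data.

**Proposition 2 (Influence Function and Bias).**

*(i) If $X$ has finite support and $\gamma>0$, then, with $\bar\tau=A/G$, the influence function of $\theta$ is*
$$IF_\theta(O)=G^{-1}\big[2\{\tau(X)-\bar\tau\}\psi^Y-\{\tau(X)^2-\bar\tau^2+\theta\}\psi^D\big].$$
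*In particular, $|IF_\theta|\le C/G$.*

*(ii) The held-out estimator of $F$ has bias $-\mathbb E[\gamma(X)\{\hat\tau(X)-\tau(X)\}^2]$. For $k\le n$ and every learner using at most $n$ observations, some law in $\mathcal P_1(k,\varepsilon,\pi)$ with equally likely strata makes the absolute bias at least $c\min\{\sqrt{k/n},\,k/(n\varepsilon)\}$.*

Averaging over equal folds leaves this bias unchanged. The next results determine how much of it any method can remove.

### 3.2 Two-Sided Noncompliance

We first create independent batches. Draw $n_0\sim\mathrm{Poisson}(n/2)$, and report zero if $n_0>n$. Otherwise, retain each of the first $n_0$ observations with probability $\xi/q(X)$ if $Z=1$ and $\xi/(1-q(X))$ if $Z=0$. Send each retained observation to one of ten batches at random, and put $n'=\xi n/20$.

Fix a stratum $j$ and suppress its index. Define
$$\lambda=n'P(X=j),\qquad g=\lambda\gamma(j),\qquad a=\lambda\alpha(j),\qquad f=a^2/g.$$
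In this stratum, each batch supplies the count $\Lambda$ of units with $Z=1$, the difference $\hat g$ between the totals of $D$ in the two arms, and the corresponding difference $\hat a$ for $Y$. One batch gives the pilot values $\Lambda$ and $\tilde g$. Two more give $\hat a_1,\hat a_2$, and the remaining seven give $\hat g_1,\dots,\hat g_7$.

With $\mathsf T_N$ the Chebyshev polynomial, define a polynomial $J_N$ and coefficients $b_l$ by
$$J_N(t)=\frac{1-\mathsf T_N(1-2t)}{2N^2t},\qquad\frac{1-J_N(t)^2}{t}=\sum_{l=0}^{2N-3}b_lt^l.$$
Take $N=\lceil c_0L\rceil$ for a small absolute constant $c_0\le1/2$. Split one of the last seven batches at random into $2N$ pieces, and let $\hat g^{(i)}$ be $2N$ times the value of $\hat g$ in piece $i$. With $\hat s=\sqrt{\Lambda L}+L$ and $M=8\hat s$, set
$$\hat f=\begin{cases}\dfrac{\hat a_1\hat a_2}{M}\displaystyle\sum_{l=0}^{2N-3}b_l\prod_{i=1}^l\frac{\hat g^{(i)}}M,&\tilde g\le\hat s,\\[3ex]\dfrac{\hat a_1\hat a_2}{\tilde g}\displaystyle\sum_{l=0}^7\prod_{i=1}^l\Big(1-\frac{\hat g_i}{\tilde g}\Big),&\tilde g>\hat s.\end{cases}\tag{2}$$
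Let $\hat F,\hat A,\hat G$ be the sums of $\hat f,\hat a_1,\hat g_1$ over strata, divided by $n'$. The estimator is $\hat\theta=\Theta(\hat F,\hat A,\hat G)$. Here $\Theta$ is the formula for $\theta$ in (1), truncated to $[0,1]$ and set to zero when its last argument is not positive.

**Theorem 1 (Two-Sided Noncompliance).** *We have $\mathcal R_n(\mathcal P_2(k,\varepsilon,\pi))\asymp\min\{1,\rho_2/\pi\}$, where*
$$\rho_2=\frac1{\sqrt n}+\min\Big\{\sqrt{\frac k{nL^3}},\ \frac k{n\varepsilon L^3}\Big\}+\frac k{nL}.$$
*The estimator $\hat\theta$ attains this rate without knowing $\varepsilon$ or $\pi$.*

For fixed $\pi$ and $\varepsilon=0$, the parametric rate is lost as soon as $k\to\infty$, however slowly. On the other hand, compliance rates as low as $1/L^2$ leave $\rho_2$ at its full-compliance order.

The power of the logarithm has a simple origin. With equal strata, a compliance rate cannot be reliably separated from zero within a window of width $\sqrt{kL/n}$. Polynomials of degree about $L$ can be estimated on that window. Monotonicity makes zero an endpoint, where the approximation error is the width divided by $L^2$.

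#### 3.2.1 A Threshold for First-Stage Strength

When $\varepsilon>0$, the least favorable laws in Theorem 1 may use small strata. To isolate the role of the first stage, let $\mathcal P_{\rm eq}(k,\varepsilon)$ contain the laws in $\mathcal P_2(k,\varepsilon,1/4)$ with equally likely strata. The quantity
$$\Phi=n\varepsilon^2/k$$
is the order of the noncentrality guaranteed for the first-stage $F$-statistic within each stratum.

**Theorem 2 (First-Stage Threshold).** *There are positive constants $c_1,C_1,k_0$ such that, for $0\le\varepsilon\le1/4$:*

*(i) if $\Phi\ge C_1L$, then $\mathcal R_n(\mathcal P_{\rm eq}(k,\varepsilon))\le C/\sqrt n$;*

*(ii) if $\Phi\le c_1L$, $k\ge k_0$ and $n\ge kL$, then $\mathcal R_n(\mathcal P_{\rm eq}(k,\varepsilon))\ge ck^{1/4}/\sqrt n$.*

By contrast, as $k\to\infty$, the worst-case bias in Proposition 2 can be $O(n^{-1/2})$ only if $\Phi$ is at least of order $k$.

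#### 3.2.2 Extension to Continuous Covariates

Let $\mathcal H(\beta,B)$ contain the laws satisfying Assumptions 1 and 2 with $X$ uniform on $[0,1]^d$ and $G\ge1/8$, for which the four functions $\mathbb E[Y\mid Z=z,X=\cdot\,]$ and $\mathbb E[D\mid Z=z,X=\cdot\,]$ have $\beta$-Hölder norm at most $B$. No smoothness is imposed on the ratio $\tau$.

**Theorem 3 (Smooth Nuisance Functions).** *For every $\beta>0$, $B\ge B_0(\beta,d)$ and sufficiently large $n$,*
$$c\,\frac{n^{-\beta/(2\beta+d)}}{(\log n)^2}\le\mathcal R_n(\mathcal H(\beta,B))\le Cn^{-\beta/(2\beta+d)},$$
*with constants depending on $\xi,\beta,d,B$.*

Up to logarithms, this scalar is as hard to estimate as the entire first stage. For $\beta>d/2$, every nuisance regression can be learned at rate $o(n^{-1/4})$, and the product-rate condition holds because $q$ is known. Under unconfoundedness, such rates meet the rate requirements of Proposition 6 in Yu (2024). With an instrument, they do not give uniform $\sqrt n$-consistency to any estimator.

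### 3.3 One-Sided Noncompliance

Without always-takers, every treated unit is a complier, so $g$ can be estimated by a count. Put
$$\zeta=k^{1/4}/\sqrt n,\qquad\eta=\max\{\varepsilon,\zeta\},\qquad L_1=\log(e+k\eta^2).$$
If $\zeta>1$, report zero. Otherwise, take a batch independent of $\hat a_1,\hat a_2$, and let $W$ count the treated units in its $Z=1$ arm. If $\varepsilon<\zeta$, also count each untreated unit in that arm independently with probability $\zeta$.

For $N=\lceil L_1/8\rceil$, write $\{1-J_N(t/(4N))\}/t=\sum_{l\ge0}d_lt^l$. We replace (2) by
$$\hat f=\hat a_1\hat a_2\Big\{\frac1{W+1}+W!\,d_W\Big\}.\tag{3}$$
The second term is a Chebyshev correction of the kind used by Wu and Yang (2019).

**Theorem 4 (One-Sided Noncompliance).** *We have $\mathcal R_n(\mathcal P_1(k,\varepsilon,\pi))\asymp\min\{1,\rho_1/\pi\}$, where*
$$\rho_1=\frac1{\sqrt n}+\min\Big\{\frac{k^{1/4}}{\sqrt n},\ \frac{\sqrt k}{n\varepsilon}\Big\}+\frac k{nL_1}.$$
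*The estimator based on (3) attains this rate.*

### 3.4 Detection Compared with Measurement

Heterogeneity can be detected well below the error in Theorem 1. The following test adapts the quadratic statistics used in closeness testing (Chan et al., 2014) and with many weak instruments (Mikusheva and Sun, 2022). Here $(\hat a_{ij},\hat g_{ij})$ both come from batch $i\in\{1,2\}$, and $\Lambda_j$ comes from a third batch. Define
$$S(t)=\sum_{j=1}^k\frac{(\hat a_{1j}-t\hat g_{1j})(\hat a_{2j}-t\hat g_{2j})}{\Lambda_j+1}.$$

**Proposition 3 (Test of a Constant CLATE).** *Let $k\le n$. For suitable constants $C_2,C_3$, consider the test that rejects when $n_0\le n$ and $\min_{|t|\le1}S(t)>C_2\sqrt k$. On $\mathcal P_2(k,0,\pi)$, it has level $0.05$ under $\theta=0$ and power at least $0.95$ whenever $\theta\ge C_3k^{1/4}/(\pi\sqrt n)$.*

## 4 Conclusion

The CATE variance does not extend to instrumental variables on the same terms as the projection coefficients or the variance difference. With discrete covariates and a known design, Theorems 1 and 4 give the cost up to constants, and show that it depends on whether always-takers are present. For equal strata, Theorem 2 gives the first-stage strength at which the cost disappears.

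Two questions remain open: the exact logarithmic factor in Theorem 3, and matching upper bounds when the instrument propensity is unknown. Our estimators are designed to establish rates, and we have not optimized their constants or studied them numerically.

## References

ABADIE, A. (2002): "Bootstrap tests for distributional treatment effects in instrumental variable models," *Journal of the American Statistical Association*, 97, 284–292.

CAI, T. T. AND M. G. LOW (2011): "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Annals of Statistics*, 39, 1012–1041.

CHAN, S.-O., I. DIAKONIKOLAS, G. VALIANT, AND P. VALIANT (2014): "Optimal algorithms for testing closeness of discrete distributions," *Proceedings of SODA*, 1193–1203.

DING, P., A. FELLER, AND L. MIRATRIX (2019): "Decomposing treatment effect variation," *Journal of the American Statistical Association*, 114, 304–317.

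INGSTER, Y. I. AND I. A. SUSLINA (2003): *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer.

JIAO, J., Y. HAN, AND T. WEISSMAN (2018): "Minimax estimation of the $L_1$ distance," *IEEE Transactions on Information Theory*, 64, 6672–6706.

JIAO, J., K. VENKAT, Y. HAN, AND T. WEISSMAN (2015): "Minimax estimation of functionals of discrete distributions," *IEEE Transactions on Information Theory*, 61, 2835–2885.

LEPSKI, O., A. NEMIROVSKI, AND V. SPOKOINY (1999): "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, 113, 221–253.

LEVY, J., M. VAN DER LAAN, A. HUBBARD, AND R. PIRRACCHIO (2021): "A fundamental measure of treatment effect heterogeneity," *Journal of Causal Inference*, 9, 83–108.

MIKUSHEVA, A. AND L. SUN (2022): "Inference with many weak instruments," *Review of Economic Studies*, 89, 2663–2686.

SANCHEZ-BECERRA, A. (2023): "Robust inference for the treatment effect variance in experiments using machine learning," arXiv:2306.03363.

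WU, Y. AND P. YANG (2016): "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Transactions on Information Theory*, 62, 3702–3720.

WU, Y. AND P. YANG (2019): "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Annals of Statistics*, 47, 857–883.

YU, F. (2024): "Tests for heterogeneous treatment effect," working paper, UNSW.

YU, F. (2026): "A variance-based test for heterogeneous treatment effects," arXiv:2607.17451.

ZENG, Z., S. BALAKRISHNAN, Y. HAN, AND E. H. KENNEDY (2024): "Causal inference with high-dimensional discrete covariates," arXiv:2405.00118.

## A Appendix: Proofs

Several constructions use a *Bernoulli stratum* with effect $\tau\in[-1/2,1/2]$. It has no always-takers, and its never-takers have $Y(0)\sim\mathrm{Bern}(1/2)$. Its compliers have $Y(1)\sim\mathrm{Bern}(1/2)$ and $Y(0)\sim\mathrm{Bern}(1/2-\tau)$. The effect enters the observed law only through $Y\mid Z=0\sim\mathrm{Bern}(1/2-\gamma\tau)$.

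**Proof of Proposition 1.** Conditioning on $(Z,X)$ gives $\mathbb E[\psi^R\mid X]=r(1,X)-r(0,X)$. By Assumption 1, only compliers contribute to this contrast, so it equals $\gamma$ for $R=D$ and $\gamma\tau$ for $R=Y$. Also $|\tau|\le1$. The law of $X$ among compliers has density $\gamma/G$ relative to its marginal law, which gives (1). $\square$

**Proof of Proposition 2.** The derivatives of (1) with respect to $\mathbb E[\psi^Y1\{X=j\}]$ and $\mathbb E[\psi^D1\{X=j\}]$ are $2\{\tau(j)-\bar\tau\}/G$ and $-\{\tau(j)^2-\bar\tau^2+\theta\}/G$. These means are average effects of $Z$, whose influence functions are the centered integrands. The chain rule gives (i), with the centering terms cancelling because (1) is homogeneous of degree zero.

Since $q$ is known, the estimated pseudo-outcomes have conditional means $\alpha$ and $\gamma$ on held-out data. The bias formula follows from $2t\alpha-t^2\gamma=\gamma\tau^2-\gamma(t-\tau)^2$.

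For the bound, fill $\lceil k/2\rceil$ strata with compliers whose outcomes are zero. Make the others Bernoulli strata with compliance $\gamma_*=\max\{\varepsilon,\sqrt{k/n}\}$ and effects $\pm t$, where $t=c\sqrt{k/n}/\gamma_*$. Flipping one sign gives Kullback–Leibler divergence at most $Cn\gamma_*^2t^2/k\le1/2$ for small $c$. Each sign is therefore misclassified with probability at least $1/4$ under a uniform prior. The average absolute bias is at least $c\gamma_*t^2$, as claimed. $\square$

### A.1 Upper Bounds in Theorems 1–4

Suppose $0\le F\le G$, $A^2\le FG$ and $G>0$. Then, for every real triple $(F',A',G')$,
$$|\Theta(F',A',G')-\Theta(F,A,G)|\le C\,\frac{|F'-F|+|A'-A|+|G'-G|}G.\tag{A.1}$$
This is immediate if the numerator exceeds $G/2$. Otherwise, the partial derivatives of (1) are bounded by $C/G$ on the segment joining the triples.

Since $P(n_0>n)\le e^{-n/6}$, we may analyze the batches as though unlimited observations were available, at a cost of $C/n$ in squared risk. Batches, arms and strata are then independent Poisson samples. In each batch, $\Lambda\sim\mathrm{Poisson}(\lambda)$, and $\hat a,\hat g$ are unbiased with variances at most $2\lambda$. Thus $\hat A$ and $\hat G$ have mean squared error at most $C/n$. By (A.1), to obtain the rate $\min\{1,\rho/\pi\}$ with $\rho\ge n^{-1/2}$, it suffices to bound the bias and standard deviation of $\sum_j\hat f_j$ by $Cn\rho$.

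We also have $J_N(\sin^2u)=\sin^2(Nu)/(N^2\sin^2u)$. Hence $J_N(0)=1$ and
$$0\le J_N(t)\le\min\{1,1/(N^2t)\}\quad\text{on }[0,1].\tag{A.2}$$
The coefficients of $\mathsf T_N(1-2t)$ alternate in sign, so the absolute coefficients of $J_N$ sum to at most $\mathsf T_N(3)\le6^N$. It follows that $\sum_l|b_l|\le36^N$.

**For Theorem 1.** Put $s=\sqrt{\lambda L}+L$ and $H=\min\{s/L^2,\ s^2/(L^4g)\}$. We show that
$$|\mathbb E\hat f-f|\le C(H+1/L),\qquad\operatorname{Var}\hat f\le C\big(\lambda+1+\sqrt k\,s^21\{g\le4s\}\big).\tag{A.3}$$

Let $\|\cdot\|_*$ be the $L_2$ norm conditional on the pilot, and let $\omega=\max\{1,(g+2s)/\hat s\}$. Since $N\le L$, each of $\hat a_i,\hat g_i,\hat g^{(i)}$ has norm at most $g+2s$. By independence, both branches of (2) satisfy
$$\|\hat f-f\|_*\le C\,36^N(g+2s)\,\omega^{2N+8}.\tag{A.4}$$
Below, the constant in $C^N$ and those in the tail bounds are absolute and do not depend on $c_0$.

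*Inaccurate pilots.* Let $E_1=\{\hat s\notin[s/2,2s]\}$. On this event, $|\sqrt\Lambda-\sqrt\lambda|\ge(\sqrt\lambda+\sqrt L)/2$, so $|\Lambda-\lambda|\ge(\lambda+L)/4$. Bernstein's inequality gives $P(E_1)\le2e^{-c(\lambda+L)}$. We always have $g+2s\le3(\lambda+L)$ and $\omega\le3(1+\lambda/L)$. Thus, for small $c_0$,
$$\mathbb E[(\hat f-f)^2;E_1]\le C^N(\lambda+L)^2(1+\lambda/L)^{4N+16}e^{-c(\lambda+L)}\le C/L^2,$$
where we used $(1+\lambda/L)^{4N+16}\le(1+\lambda)^{20}e^{4c_0\lambda}$.

Next let $E_2=E_1^c\cap\{g>4s,\ \tilde g<g/2\}$, which is empty unless $t=g/s>4$. The pilot $\tilde g$ is a difference of independent Poisson variables, so
$$P(E_2)\le e^{-c\min(g^2/\lambda,\,g)}\le e^{-cLt}.$$
On $E_2$ we have $\omega\le3t$. For small $c_0$, (A.4) gives
$$\mathbb E[(\hat f-f)^2;E_2]\le C^Ns^2t^{4N+18}e^{-cLt}\le\frac{Cs^2}{L^8t^2}=CH^2.$$
Since $H^2\le2(\lambda+1)$, the contributions of $E_1$ and $E_2$ satisfy both bounds in (A.3). We now work outside these events.

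*First branch.* If $\tilde g\le\hat s$, then $g\le4s\le M\le16s$ and $\omega\le12$. The conditional bias is $-fJ_N(g/M)^2$. By (A.2) and $f\le g$, its magnitude is at most
$$\min\{g,\ M^2/(N^4g)\}\le\min\{M/N^2,\ M^2/(N^4g)\}\le CH.$$
By (A.4), the conditional mean squared error is at most $C^Ns^2$, which is at most $C\sqrt k\,s^2$ for small $c_0$.

*Second branch.* If $\tilde g>\hat s$, then $s\le2\tilde g$ and $g\le8\tilde g$. The conditional bias is $-f(1-g/\tilde g)^8$. All cumulants of $\tilde g$ are at most $2\lambda$ in absolute value, so
$$\mathbb E(\tilde g-g)^8\le C(\lambda+1)^4\le Cs^8/L^4.$$
The contribution to the bias is therefore at most $Cs^8/\{L^4(g+s)^7\}\le CH$.

Write $U$ for the sum in this branch. Each factor in $U$ has norm at most $(|\tilde g-g|+\sqrt{2\lambda})/\tilde g$, which is bounded. Hence $\|U-1\|_*\le C(|\tilde g-g|+\sqrt\lambda)/\tilde g$. Moreover,
$$\hat f-f=\frac{\hat a_1\hat a_2-a^2}{\tilde g}\,U+\frac{a^2}{\tilde g}(U-1)+f\,\frac{g-\tilde g}{\tilde g},\tag{A.5}$$
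and $\operatorname{Var}(\hat a_1\hat a_2)\le4g^2\lambda+4\lambda^2\le C\lambda\tilde g^2$. Thus $\|\hat f-f\|_*\le C(\sqrt\lambda+|\tilde g-g|)$, which contributes at most $C\lambda$ to the mean squared error. This proves (A.3).

*Summation.* If $\lambda\le L$, then $H\le2/L$. Otherwise $s^2\le4\lambda L$, and $g\ge\varepsilon\lambda$ gives
$$H\le4\min\{\sqrt{\lambda/L^3},\ 1/(\varepsilon L^3)\}.$$
Since $\sum_j\sqrt{\lambda_j}\le\sqrt{kn}$, the total bias is at most $Cn\rho_2$.

If $\varepsilon\lambda\le g\le4s$, then $s\le2\sqrt{sL/\varepsilon}+L$, and so $s\le6L/\varepsilon$. The total variance is therefore at most
$$C\big[n+k+\sqrt k\,\{kL^2+\min(nL,\ kL^2/\varepsilon^2)\}\big]\le C(n\rho_2)^2,$$
because $L^8\le C\sqrt k$. $\square$

**For Theorem 2(i).** Now $\lambda=n'/k$ is known. Put $\Phi'=\varepsilon^2\lambda=\xi\Phi/20$ and $N=\lceil L\rceil$. Replace $\tilde g$ by $\max\{\tilde g,\varepsilon\lambda\}$, which cannot increase $|\tilde g-g|$. In every stratum, use the second branch of (2) with its sum running to $N$. Take $\hat g_1$ from a whole batch, and $\hat g_2,\dots,\hat g_N$ from rescaled pieces of another batch. Their variances are at most $2N\lambda$. Choose $C_1$ so that $\Phi'\ge50N$, which gives $\sqrt{2N\lambda}\le\varepsilon\lambda/5$.

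On $\{|\tilde g-g|\le g/10\}$, every factor has conditional norm at most $1/3$. Hence $\|U-1\|_*$ is at most $3/2$ times the norm of the first factor. By (A.5), this event contributes at most $C\lambda$ to the mean squared error. The conditional bias has magnitude $f|1-g/\tilde g|^{N+1}\le C9^{-N}|\tilde g-g|$, which contributes at most $C\sqrt\lambda/k$.

Put $t=g/(\varepsilon\lambda)\ge1$. The complementary event has probability at most $2e^{-cg^2/\lambda}=2e^{-c\Phi't^2}$. On it, each factor has norm at most $3t$, and $\|\hat a_1\hat a_2\|_*/\tilde g\le2t^2\sqrt{\Phi'\lambda}$. For large $C_1$, its contribution to the mean squared error is at most
$$C\lambda\Phi'(3t)^{2N+4}e^{-c\Phi't^2}\le C\lambda/k^2.$$
Summing over strata bounds the bias by $C\sqrt\lambda$ and the variance by $Cn$. $\square$

**For Theorem 3.** The functions $\alpha$ and $\gamma$ are the regressions on $X$ of $Y$ and $D$ multiplied by the bounded weight $Z/q(X)-(1-Z)/(1-q(X))$. Orthogonal series estimators using piecewise polynomials on cubes of side $h$ have integrated mean squared error at most $C\{h^{2\beta}+1/(nh^d)\}$.

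Choose $h\asymp n^{-1/(2\beta+d)}$, and project the estimated pair pointwise onto the convex cone $\{|a|\le g\}$. This does not increase its error. On the cone, $a^2/g$ is $\sqrt5$-Lipschitz. Substitution in (1), followed by (A.1), gives the bound. $\square$

**For Theorem 4.** If $\zeta>1$, then $\rho_1\ge c$, since $\sqrt k/n>1$, and the bound is trivial. Otherwise $W\sim\mathrm{Poisson}(g')$ with $\max\{g,\eta\lambda\}\le g'\le\lambda$. We have $0\le f-a^2/g'\le g'-g$. These differences sum to zero if $\varepsilon\ge\zeta$, and to at most $n\zeta=\sqrt k/\eta$ otherwise.

Direct summation gives
$$\mathbb E\hat f=\frac{a^2}{g'}\big\{1-e^{-g'}J_N(g'/(4N))\big\}.$$
The additional bias is thus at most $(2/N)e^{-g'}|1-\mathsf T_N(1-g'/(2N))|\le4/N$. Here we used $|\mathsf T_N|\le1$ when $g'\le4N$, and the bound $(g'/N)^N\le e^{g'}$ otherwise.

For the variance, note that $\mathbb E\prod_{i=1}^r(W+i)^{-1}\le(g')^{-r}$. Hence $\mathbb E(W+1)^{-2}\le2/(g')^2$. The Poisson Poincaré inequality, $\operatorname{Var}u(W)\le g'\,\mathbb E\{u(W+1)-u(W)\}^2$, gives $\operatorname{Var}\{1/(W+1)\}\le6/(g')^3$. Therefore
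$$\operatorname{Var}\frac{\hat a_1\hat a_2}{W+1}\le\frac{2(4g^2\lambda+4\lambda^2)}{(g')^2}+\frac{6g^4}{(g')^3}\le C(\lambda+\eta^{-2}).$$

For the correction, $|l!\,d_l|\le6^N1\{l\le N\}$ and $(g')^rP(W\le N)\le(N+r)^r$. Using $\lambda\le g'/\eta$, its second moment is at most
$$36^N(g^2+2\lambda)^2P(W\le N)\le C\,40^N\eta^{-2}\le Ce^{L_1/2}\eta^{-2}.$$
Finally, $e^{L_1/2}\le C(1+k\eta^2/L_1^2)$. The total bias and standard deviation are thus at most $C(\sqrt n+\sqrt k/\eta+k/L_1)=Cn\rho_1$. $\square$

### A.2 Lower Bounds in Theorems 1–4

Moment-matched priors that separate $\mathbb E(1/T)$ are a device of Wu and Yang (2016). We need an explicit version with bounded second moments and a bound for shifted reciprocals.

**Lemma 1 (Matched Priors).** *For every $N\ge3$, there are random variables $T_0,T_1\in[1,N^2]$ with equal moments up to order $N$, such that $\mathbb ET_0^2,\mathbb ET_1^2\le C$ and*
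$$\mathbb E\frac1{T_0+z}-\mathbb E\frac1{T_1+z}\ge ce^{-C\sqrt z}\qquad\text{for all }z\ge0.$$

*Proof.* On the set $\mathcal U=\{2,3,5,6\}\cup\{i^2:1\le i\le N\}$, define
$$w_u=u\prod_{v\in\mathcal U\setminus\{u\}}\frac v{v-u}.$$
These weights are a constant multiple of the divided-difference weights on $\mathcal U$. They annihilate polynomials of degree at most $N+2$, and partial fractions give
$$\sum_u\frac{w_u}{u+z}=\prod_{v\in\mathcal U}\frac v{v+z}\ge e^{-C\sqrt z}.$$
The inequality uses $\sum_{i\ge1}\log(1+z/i^2)\le\int_0^\infty\log(1+z/u^2)\,du=C\sqrt z$.

Next,
$$\prod_{l\le N,\ l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2(N!)^2}{(N-i)!\,(N+i)!}\le2.$$
Each of the four nonsquare nodes contributes a factor of at most $C/i^2$, so $|w_{i^2}|\le Ci^{-6}$. The weights at the nonsquare nodes are bounded, because $\prod_{l\ge1}|1-u/l^2|^{-1}$ converges. Thus $\sum_u|w_u|u^2\le C$.

The positive and negative parts of $w$ have equal mass. This mass lies in $[1/2,C]$, since $\sum_uw_u/u=1$. Normalize the two parts to obtain the laws of $T_0$ and $T_1$. $\square$

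For Poisson laws with intensities $\nu,\nu'$ and reference intensity $\nu_*$, the exponential formula gives
$$\int\frac{dP_\nu\,dP_{\nu'}}{dP_{\nu_*}}=\exp\int\frac{(\nu-\nu_*)(\nu'-\nu_*)}{\nu_*}.\tag{A.6}$$

**Lemma 2 (Poisson Mixtures).** *Let $\bar P_i$ be the mixture of Poisson laws with intensity $\nu_*+(T_i-N^2)\dot\nu$, and let $\kappa=\int\dot\nu^2/\nu_*$. If $\kappa N^3\le e^{-2}$, then*
$$\int\frac{(d\bar P_0-d\bar P_1)^2}{dP_{\nu_*}}=\sum_{l>N}\frac{\kappa^l}{l!}\big\{\mathbb E(T_0-N^2)^l-\mathbb E(T_1-N^2)^l\big\}^2\le e^{-N}.$$
*If also $N\ge2\log K$, the $K$-fold products are within total variation distance $1/2$.*

*Proof.* Expand the exponential in (A.6). The $l$-th term is at most $(\kappa N^4)^l/l!\le\{N/(el)\}^l\le e^{-l}$. By Cauchy–Schwarz and subadditivity, the distance between the products is at most $Ke^{-N/2}/2$. $\square$

We use the following Poisson experiment. Given a finite measure $Q$ on $(X,D(0),D(1),Y(0),Y(1))$, observe two independent Poisson samples of intensity $Q$, one assigned $Z=1$ and the other $Z=0$. Thinning them with probabilities $q(X)$ and $1-q(X)$ produces a Poisson number of independent observations from the normalized law. If $Q$ has mass at least $8n$, there are at least $n$ such observations with probability at least $0.99$.

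For a block of covariate values, let $(f,a,g)$ denote the integrals of $(\alpha^2/\gamma,\alpha,\gamma)$ over that block under $Q$.

**Lemma 3 (Reduction to Testing).** *Under each of two priors, let $Q$ consist of a common fixed part with complier mass $G_0$ and $K$ disjoint blocks with i.i.d. triples $(f,a,g)$. Suppose that:*

*(a) with probability at least $0.99$, $Q$ has mass at least $8n$ and its normalization belongs to $\mathcal P$;*

*(b) $f,a,g$ have standard deviations at most $\sigma$, the means of $a$ and $g$ agree across priors, and the means of $f$ differ by $\Delta\ge C_4\sigma/\sqrt K$, for a large absolute constant $C_4$;*

*(c) the two laws of the data are within total variation distance $1/2$.*

*Then $\mathcal R_n(\mathcal P)\ge cK\Delta/(G_0+K\,\mathbb Eg)$.*

*Proof.* Let $\bar G=G_0+K\mathbb Eg$ and $u=K\Delta/(4\bar G)$. Let $\theta_i$ be $\Theta$ evaluated at the expected totals under prior $i$. These totals satisfy the conditions of (A.1), by Cauchy–Schwarz, so no truncation occurs and $|\theta_0-\theta_1|=4u$.

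By scale invariance, (A.1) and Chebyshev's inequality, $|\theta-\theta_i|\le C\sigma\sqrt K/\bar G\le u$ with probability at least $0.99$. Given an estimator with worst-case root mean squared error at most $u/10$, choosing the nearer $\theta_i$ would err with probability at most $0.04$ under each prior. This contradicts (c). $\square$

**The parametric term.** Take two equally likely Bernoulli strata with compliance $\pi$. Their effects are $(0,1/4)$ or $(0,1/4+t)$, where $t=c\min\{1,1/(\pi\sqrt n)\}$. The values of $\theta$ differ by at least $t/8$, while the Kullback–Leibler divergence is at most $Cn\pi^2t^2\le1/2$ for small $c$. Hence
$$\mathcal R_n(\mathcal P_2)\ge\mathcal R_n(\mathcal P_1)\ge c\min\{1,1/(\pi\sqrt n)\}.\tag{A.7}$$
This proves Theorems 1 and 4 for bounded $k$, so we may assume that $k$ is large.

For these two theorems, the blocks are $K=k-1$ strata. Their masses $\lambda$ will satisfy $g\ge\varepsilon\lambda$ and $K\,\mathbb E\lambda\le Cn$. The fixed part is one stratum of mass $C_5n$, with compliance $\min\{1,2\pi\}$, no always-takers and zero outcomes. For large $C_5$, Markov's inequality shows that it holds at least half of the mass with probability at least $0.99$. Thus (a) holds and $G_0\le Cn\pi$.

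If, for some scale $m$, the priors have $\mathbb Eg^2\le Cm^2$ and $\Delta\ge cm$, with matching means of $a$ and $g$, then (b) holds for large $k$. Given (c), Lemma 3 yields
$$\mathcal R_n\ge c\min\{1,km/(n\pi)\}.\tag{A.8}$$
In all remaining constructions, $\delta=1/50$.

**For Theorem 1.** First suppose $k/L\le n$. Let $N=\lceil2L\rceil$ and
$$b=\min\Big\{\frac nk,\ \frac{\delta^2}{16\varepsilon^2N^3}\Big\},\qquad m=\delta\Big(\sqrt{\frac b{N^3}}+\frac1N\Big),$$
except that $b=0$ when $\varepsilon=1$. Each block has always-takers of mass $b$, never-takers of mass $b$, and compliers of mass $g=mT$, where $T\sim T_i$ under prior $i$. All potential outcomes are zero, except that compliers of mass $m$ have $Y(1)=1$.

Then $a=m$ and $f=m/T$, so Lemma 1 gives the moment conditions for (A.8). The compliance bound holds because either $b=0$, or $\varepsilon\le1/2$ and $m\ge4b\varepsilon$. Also $K\,\mathbb E\lambda\le Ck(b+1/N)\le Cn$.

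Only two observed intensities depend on $T$. They are $b+m(T-1)$ at $(Z,D,Y)=(1,1,0)$, and $b+mT$ at $(0,0,0)$. Consequently,
$$\kappa\le\frac{3m^2}{b+mN^2}\le\frac{6\delta^2(b+N)/N^3}{\delta(b+N)}=\frac{6\delta}{N^3}.$$
Lemma 2 gives (c). Since $km/n$ has the order of the last two terms of $\rho_2$, (A.7) and (A.8) prove the claim.

If $k/L>n$, use only $k'$ strata, where $k'$ is the largest integer with $k'/\log(ek')\le n$. This ratio is at least $n/2$, so the preceding case gives a constant lower bound. $\square$

The choice $b=0$ is permitted for every $\varepsilon$ and creates no always-takers. The same proof therefore gives, for all $k$,
$$\mathcal R_n(\mathcal P_1)\ge c\min\{1,k/(nL\pi)\}.\tag{A.9}$$

**For Theorem 2(ii).** Give each stratum mass $\lambda=8n/k$. The fixed part consists of $\lceil k/2\rceil$ strata of compliers with zero outcomes. Put $N=\lceil2L\rceil\le\lambda$, $m=\delta\sqrt{\lambda/N^3}$ and $z=\varepsilon\lambda/m$.

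Each of the other $K=\lfloor k/2\rfloor$ strata has always-takers of mass $\lambda/4$ and compliers of mass $g=m(z+T)\le(1/4+\delta)\lambda$. Its remaining units are never-takers. Compliers of mass $a=m(z+1)$ have $Y(1)=1$, and all other potential outcomes are zero. The normalized law belongs to $\mathcal P_{\rm eq}(k,\varepsilon)$.

The two intensities that depend on $T$ are $\lambda/4+m(T-1)$ and $3\lambda/4-g$, both at least $\lambda/4$. Thus $\kappa N^3\le8\delta^2$, and Lemma 2 applies.

Here $f=m(z+1)^2/(z+T)$ is $1$-Lipschitz in $g$, so $\sigma\le Cm$. Moreover, $z=\sqrt{8\Phi N^3}/\delta\le C\sqrt{c_1}\,L^2$. For small $c_1$, Lemma 1 gives $\Delta\ge cmk^{-1/8}$, so (b) holds for large $k$. The total complier mass is at most $8n$, and Lemma 3 gives
$$\mathcal R_n\ge\frac{ck^{7/8}m}n\ge\frac{ck^{3/8}}{L^{3/2}\sqrt n}\ge\frac{ck^{1/4}}{\sqrt n}.\qquad\square$$

**For Theorem 3.** Fix a smooth function $\gamma_0$ with values in $[0,1/2]$ and integral at least $1/8$, vanishing on $\{x_1\ge1/2\}$. Divide that half of the cube into $K=h^{-d}/2$ cubes of side $h=1/(2\lceil n^{1/(2\beta+d)}\rceil)$. Let $\varphi$ be smooth, $[0,1]$-valued, supported inside the unit cube, and equal to one on a set of volume at least $1/2$. Let $\varphi_j$ be its rescaling to cube $j$.

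Put $N=\lceil2\log(eK)\rceil$ and $\mu=\delta h^\beta/N^2$. Under prior $i$, draw independent copies $T^{(j)}$ of $T_i$ and set
$$\gamma(x)=\gamma_0(x)+\mu\Big\{1+\sum_j(T^{(j)}-1)\varphi_j(x)\Big\}.$$
At every $x$, always-takers have probability $1/4$, and compliers with $Y(1)=1$ have probability $\mu$. All other potential outcomes are zero. The four regressions are $\mu$, $0$, $1/4+\gamma$ and $1/4$. Since $\mu N^2\le h^\beta$, their Hölder norms are at most a constant $B_0(\beta,d)$.

Let $Q$ be $8n$ times this law. In each cube, $\kappa\le48n\mu^2h^d$, so $\kappa N^3\le48\delta^2$ and Lemma 2 applies. With $m=8n\mu h^d$, the block totals are
$$a=m,\qquad g=m\Big\{1+(T-1)\int\varphi\Big\},\qquad f=m\int\frac{du}{1+(T-1)\varphi(u)}.$$
Where $\varphi>0$, the last integrand equals $\varphi^{-1}/(T+z)$ with $z=\varphi^{-1}-1\ge0$. By Lemma 1, its difference in expectation is nonnegative everywhere and at least $c$ where $\varphi=1$. Hence $\Delta\ge cm$ and $\sigma\le Cm$. Lemma 3 gives $\mathcal R_n\ge cKm/n\ge c\mu$. $\square$

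**For Theorem 4.** If $k>n$ or $\varepsilon=1$, then $\rho_1\le C\{n^{-1/2}+k/(nL)\}$, and (A.7) and (A.9) suffice. Assume therefore that $k\le n$ and $\varepsilon\le1/2$.

The blocks are Bernoulli strata with never-taker mass $2b$, complier mass $g\ge2m$ and effect $a/g$, where $|a|\le m$. The compliance bound holds whenever $m\ge2b\varepsilon$. The intensities that depend on $(g,a)$ are $g/2,g/2$ in the $Z=1$ arm and $b+g/2\pm a$ in the $Z=0$ arm.

*Middle term.* We use the classical random-sign prior (Ingster and Suslina, 2003). Let
$$b=\min\Big\{\frac nK,\ \frac{\delta^2}{4\varepsilon^2\sqrt K}\Big\},\qquad m=\delta\sqrt b\,K^{-1/4},\qquad g=2m.$$
Then $m\ge2b\varepsilon$ and $K\lambda\le Cn$. Take $a=0$ under one prior and $a=\pm m$ with a fair sign under the other, so that $\Delta=m/2$. By (A.6), the $\chi^2$ divergence is
$$\cosh\{2m^2/(b+m)\}^K-1\le e^{2\delta^4}-1.$$
Thus (c) holds, and (A.8) gives the middle term.

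*Last term.* Let $N=\lceil4L_1\rceil$, $m=\delta/N$, $b=m/(2\varepsilon+k/n)$ and $g=2mT$. Prior $i$ chooses the reference point $(T,a)=(N^2,0)$ with probability $N^{-4}$. Otherwise it chooses, with equal probabilities, one of the following:

- $T\sim T_i$ and $a=\pm m$, with an independent fair sign;
- $T\sim T_{1-i}$ and $a=0$.

Both priors have the same law of $g$, with $\mathbb Eg^2\le Cm^2$ and $\mathbb Ea=0$. Also $m\ge2b\varepsilon$ and $K\,\mathbb E\lambda\le Cn$. Lemma 1 gives $\Delta\ge cm$.

Put $v=b+mN^2$. Relative to the reference point, the right side of (A.6) is
$$\exp\{\kappa(T-N^2)(T'-N^2)\}\exp(2aa'/v),\qquad\kappa=\frac{2m}{N^2}+\frac{2m^2}v\le\frac{4\delta}{N^3}.$$
The difference between the priors is also a product. It is $(1-N^{-4})/2$ times the difference between the laws of $T_0$ and $T_1$, tensored with the difference between the law of $\pm m$ and a point mass at zero.

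Each mixture is at least $N^{-4}$ times the reference law. The series bound in Lemma 2 therefore gives, for one block,
$$\chi^2\le\frac{N^4}4e^{-N}\{\cosh(2m^2/v)-1\}\le N^4e^{-N}\frac{m^4}{b^2}=\delta^2N^2e^{-N}(2\varepsilon+k/n)^2.$$
Now $k(2\varepsilon+k/n)^2\le8k\varepsilon^2+2k^3/n^2\le10e^{2L_1}\le10e^{N/2}$. Hence $K\chi^2\le22\delta^2$, and the product laws have $\chi^2$ divergence at most $e^{22\delta^2}-1$. Thus (c) holds, and (A.8) gives the term $k/(nL_1)$. $\square$

### A.3 Proof of Proposition 3

Since $\theta\le1$, the alternative is empty unless $n\ge C_3^2$. Taking $C_3$ large therefore makes the loss of power on $\{n_0>n\}$ negligible. All stochastic orders below are uniform in $n$, $k$ and the law.

Use the inner product with weights $v_j=1/(\Lambda_j+1)$, and put $V^2=\sum_jv_j^2\lambda_j^2$, so that $\mathbb EV^2\le2k$. Write $\hat a_i-t\hat g_i=u_t+e_i(t)$, where $u_t=a-tg$ is a vector indexed by strata.

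Given the weights, the coefficients of the quadratic $\langle e_1(t),e_2(t)\rangle$ have mean zero and variance at most $CV^2$. For a fixed unit vector $u$, the coefficients of $\langle u,e_i(t)\rangle$ have mean zero and variance at most $2\max_jv_j\lambda_j\le2V$. All the vectors $u_t$ lie in one space of dimension at most two. Hence, uniformly over $|t|\le1$,
$$\big|S(t)-\|u_t\|^2\big|\le\|u_t\|\,O_P(k^{1/4})+O_P(\sqrt k).$$

If $\theta=0$, then $u_{\bar\tau}=0$, so a large $C_2$ controls the level. In general, $S(t)\ge\|u_t\|^2/2-O_P(\sqrt k)$, and
$$\sum_j|a_j-tg_j|\ge\frac12\sum_jg_j\{\tau(j)-t\}^2\ge\frac{n'\pi\theta}2.$$
By Cauchy–Schwarz, $\|u_t\|^2\ge(n'\pi\theta/2)^2/\sum_j(\Lambda_j+1)$. The denominator has mean at most $2n$. With probability at least $0.99$, we thus have $\min_{|t|\le1}\|u_t\|^2\ge cn\pi^2\theta^2\ge cC_3^2\sqrt k$ under the alternative. A large $C_3$ gives the stated power. $\square$
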